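# A Polynomial Algorithm for the Infinite-Horizon Periodic Lot-Sizing Problem with Constant Capacities and Arbitrary Inventory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot-sizing with a constant production capacity, setup costs, linear production and holding costs and no backlogging, when non-negative integer data repeat every $T$ periods forever. The plans of minimum long-run average cost may all take exponentially long to repeat. We show that such a plan can nevertheless be computed exactly, in compressed form, in polynomial time. This holds with arbitrary periodic inventory upper bounds, or with none. The method reduces subplans of unbounded length to stopping problems for a rotation modulo the capacity, which are solved along Euclid's algorithm. We also prove that the problem is NP-hard over a finite horizon written in binary, and that the infinite-horizon problem is PSPACE-complete when the capacity takes three values. Both hardness results hold with a constant inventory bound equal to twice the largest capacity.

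*Keywords:* Lot-Sizing, Constant Capacities, Inventory Bounds, Infinite Horizon, Computational Complexity

## 1. Introduction

Many plants fill a limited storage under demands and prices that follow a daily or weekly pattern, with no final date. Lot-sizing algorithms handle this situation by copying the pattern over a long horizon. With a production capacity, no horizon of polynomial length is enough in general to contain one repetition of an optimal plan. The leftover of one full batch shifts the timing of the next, and the plan may repeat only after a number of cycles comparable to the capacity itself.

This work solves the periodic problem without unrolling it. For a constant capacity and arbitrary inventory bounds, we compute a plan of minimum long-run average cost in time polynomial in the binary size of one cycle of data.

### 1.1. Related work

Over an explicit horizon of $T$ periods, lot-sizing with constant capacities was solved in $\mathcal O(T^4)$ time by Florian and Klein (1971) and in $\mathcal O(T^3)$ time by van Hoesel and Wagelmans (1996). Inventory bounds go back to Love (1973). For the problem with both constant capacities and storage upper bounds (LS-CC-SUB), Wolsey (2006) gave an $\mathcal O(T^4)$ algorithm. Cubic algorithms were proposed by Akbalik et al. (2015) for non-speculative costs, and by Spitzer (preprint) for bounds of at least twice the capacity. That last paper is our starting point. We borrow from it the ideas of displacing the fractional period of a subplan and of using time reversal, but we rely on none of its results.

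The closest work on the periodic problem is that of Graves and Orlin (1980, 1985). They solve the infinite-horizon version of the uncapacitated model as a minimum cost-to-time ratio circuit problem, and our outer loop follows them. Orlin (1984) solves periodic flow problems with convex costs, which excludes setups. Gabay et al. (2015) solve the single-item case with stationary data and all-or-nothing production, where long periods already appear. To our knowledge, no polynomial algorithm was known for the periodic problem with setup costs and a constant capacity, even without inventory bounds.

Decomposing sums along a rotation by Euclid's algorithm is classical in dynamics (see Marmi et al., 2005). Shrinking a long interval by translations is the principle of the orbit-counting algorithm of Agol et al. (2006). Section 4 adapts these two ideas to optimization. Finally, Orlin (1981) showed that many NP-complete problems have PSPACE-complete periodic versions. Our PSPACE-completeness result concerns a problem whose explicit version is polynomial, and it relies on a theorem of Fearnley and Jurdziński (2015).

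### 1.2. Contributions

Section 2 presents the model. Section 3 shows that in a suitable optimal plan, away from fractional periods, the inventory at the end of a cycle is determined by its residue modulo the capacity. Section 4 solves two optimization problems along the orbit of that residue. Section 5 derives the main result, Theorem 4: with non-negative integer data and no backlogging, the average-cost periodic LS-CC-SUB is solvable in polynomial time. The degree of the polynomial is large and we do not optimize it.

Section 6 proves NP-hardness for a finite horizon written in binary (Theorem 5) and PSPACE-completeness for three distinct capacities (Theorem 6). The case of two capacities is left open.

## 2. The Periodic Lot-Sizing Problem with Constant Capacities and Storage Upper Bounds

### 2.1. Mathematical model

All intervals are intervals of integers. The input consists of an integer capacity $C\ge1$ and, for each $t\in[1,T]$, the following non-negative integers, written in binary:

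- $d_t$, the demand, and $S_t$, the inventory bound;
- $s_t$, $c_t$ and $h_t$, the setup, unit production and unit holding costs.

The data are extended $T$-periodically to all $t\in\mathbb Z$. A *cycle* is a block of periods $[nT+1,(n+1)T]$. We write $D=d_1+\dots+d_T$ and $H=h_1+\dots+h_T$. The cumulative demand $\delta_t$ is defined for all $t\in\mathbb Z$ by $\delta_0=0$ and $\delta_t-\delta_{t-1}=d_t$.

Time $t$ is the end of period $t$. A *path* from time $t_1$ to time $t_2$ is a sequence of real inventories $I_{t_1},\dots,I_{t_2}$ and productions $x_{t_1+1},\dots,x_{t_2}$ such that
$$I_t=I_{t-1}+x_t-d_t,\qquad 0\le x_t\le C,\qquad 0\le I_t\le S_t. \tag{1}$$
Its length is $t_2-t_1$ and its cost is
$$\sum_{t=t_1+1}^{t_2}\big(s_t\mathbf 1_{x_t>0}+c_tx_t+h_tI_t\big). \tag{2}$$

A *cyclic plan* is a path of length $NT$, for some $N\ge1$, whose two end inventories are equal. We regard it as repeated in both directions of time. Its *mean cost* is its cost divided by $NT$. The *periodic LS-CC-SUB* asks for a cyclic plan of minimum mean cost $\lambda^*$, with $N$ free.

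Once the setups are fixed, (1) is a system of difference constraints on the inventories, with integer data. Hence a path can be replaced by an integer path that costs no more. The same holds for cyclic plans, and for paths with a prescribed integer initial inventory. The next lemma shows that nothing is lost in the long run by considering only cyclic plans. It also holds for periodic time-varying capacities.

**Lemma 1.** *If a cyclic plan exists, then $\lambda^*$ is attained by an integer cyclic plan with $N\le S_T+1$, and every path from time $0$ to time $nT$ costs at least $(n-S_T)T\lambda^*$.*

*Proof.* An integer path is a walk in a finite graph on $[0,S_T]$ whose arcs are the integer paths over one cycle. A closed walk splits into simple circuits, which proves the first claim. Any walk splits into simple circuits and at most $S_T$ further arcs, whose costs are non-negative. This proves the second claim. □

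The bound on $N$ cannot be made polynomial. Take $T=1$, $s_1=1$, $c_1=h_1=0$, $S_1=2C$, and $0<d_1<C$ coprime with $C$. The optimal plans are those that use only full batches. They satisfy $C\mid Nd_1$, so $N\ge C$. The output must therefore be compressed.

### 2.2. Subplans

Period $t$ is *fractional* if $0<x_t<C$. Time $t$ is a *regeneration time* if $I_t\in\{0,S_t\}$. A *subplan* is the path between two consecutive regeneration times.

Fix an $N$ for which an optimal cyclic plan exists. The cyclic plans of length $NT$ form an integer polytope on which the cost is concave, so every optimal plan is a convex combination of optimal vertices. Among the optimal plans, the total inventory $\sum_{t=1}^{NT}I_t$ is therefore minimized at a vertex. We call such a vertex a *canonical plan*. The following property is the cyclic form of the one used by Florian and Klein (1971) and Love (1973).

**Lemma 2.** *A canonical plan has a regeneration time, and each of its subplans has at most one fractional period.*

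*Proof.* Without a regeneration time, we could add $\pm\varepsilon$ to all inventories. If a subplan had two fractional periods $\tau<\tau'$, we could add $\pm\varepsilon$ to the inventories at times $[\tau,\tau'-1]$ modulo $NT$. In both cases the plan would not be a vertex. □

### 2.3. Simplifying assumption

**Lemma 3.** *In a canonical plan, any $T$ consecutive times include a time $t$ with $I_t<C$.*

*Proof.* Some inventory is below $C$, since otherwise all inventories could be lowered by $C$. Suppose that $[a,b]$ is a maximal interval on which $I_t\ge C$, and that it has at least $T$ elements. Then $N\ge2$.

Let $\Delta_t=I_{t+T}-I_t$. We have $\Delta_{a-1}>0$ and $\Delta_{b+1-T}<0$. Hence some $t\in[a,b+1-T]$ satisfies
$$x_{t+T}-x_t=\Delta_t-\Delta_{t-1}<0.$$
Exchange $x_t$ and $x_{t+T}$ in every repetition of the plan. The inventories on $[t,t+T-1]\subseteq[a,b]$ decrease by a positive amount of at most $C$, so the plan remains feasible. Setup and production costs are unchanged by periodicity, and holding costs do not increase. The total inventory decreases, a contradiction. □

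The inventory rises by at most $C$ per period, so a canonical plan satisfies $I_t<TC$ at all times. We therefore replace $S_t$ by $\min(S_t,TC)$, and assume in Sections 3 and 5 that
$$S_t\le TC\qquad\text{for all }t. \tag{3}$$
Every cyclic plan is bounded, so the problem without inventory bounds reduces to the case $S_t=TC$.

## 3. Results on the structure of a subplan

A *state* is a pair $(t,I)$ with $I\in[0,S_t]$. We write uniquely
$$I=\rho-\delta_t+kC,\qquad \rho\in[0,C),\quad k\in\mathbb Z,$$
and call $\rho$ the *class* and $k$ the *level* of the state. By (3), only $\mathcal O(T)$ levels occur at each time.

A *full path* is an integer path without fractional periods. Its class is constant. From the end of one cycle to the end of the next, the residue of its inventory modulo $C$ follows the rotation
$$R(r)=(r-D)\bmod C.$$
A full path is *cheapest* if no full path between the same two states costs less.

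For $r\in[0,C)$, consider all cheapest full paths of class $r$ from time $-T$ to time $T$, whatever their end states. Let $\iota(r)$ be the least value of $I_0$ on these paths. It is undefined if there is no such path.

**Theorem 1.** *If a canonical plan has no fractional period in the two cycles adjacent to time $nT$, then $I_{nT}=\iota(I_{nT}\bmod C)$.*

*Proof.* Shift time so that $n=0$, and let $r=I_0\bmod C$. The part of the plan between times $-T$ and $T$ is a cheapest full path. Otherwise, replacing it once in two repetitions of the plan would lower the mean cost. Hence $\iota(r)$ is defined and $\iota(r)\le I_0$.

Let $I'$ be a path attaining $\iota(r)$, and suppose that $I'_0<I_0$. Let $[a,b]$ be the maximal interval containing $0$ on which $I_t>I'_t$. Both paths have the same class, so $I_t\ge C$ on $[a,b]$. By Lemma 3 this interval has fewer than $T$ elements, so $a-1$ and $b+1$ lie in $[-T,T]$. The integer $(I_t-I'_t)/C$ changes by at most one per period. The two paths therefore meet at times $a-1$ and $b+1$.

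Since $I'$ is cheapest, it costs no more than $I$ between these times. Replacing $I$ by $I'$ on $[a,b]$ modulo $NT$ gives an optimal plan with a smaller total inventory, a contradiction. □

Let $\varphi(r)$ be the cost of a cheapest full path from $(0,\iota(r))$ to $(T,\iota(Rr))$. We call this path the *standard cycle* of $r$. If an endpoint is undefined or no such path exists, we say that $r$ is *blocked* and set $\varphi(r)=\Omega+Hr$. Here $\Omega$ is a large integer, fixed in Section 5.

These objects have short descriptions. Partition $[0,C)$ into $\mathcal O(T)$ intervals, called *cells*, whose left endpoints are the residues modulo $C$ of
$$\delta_t\quad\text{and}\quad\delta_t+S_t+1,\qquad t\in[-2T,3T].$$

**Lemma 4.** *The following properties hold as $\rho$ ranges over a cell.*

*(a) For $j\in[-1,2]$, the difference $R^j\rho-\rho$ is constant.*

*(b) Fix times $t_1\le t_2$ in $[-2T,3T]$ and a level at each of them. A full path of class $\rho$ between these levels exists for all $\rho$ or for none. A cheapest one can be chosen with productions independent of $\rho$, and it costs a constant plus $(h_{t_1+1}+\dots+h_{t_2})\rho$.*

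*(c) For $j\in[-1,2]$, the difference $\iota(R^j\rho)-\rho$ is constant or everywhere undefined.*

*(d) For $j\in[-1,1]$, the difference $\varphi(R^j\rho)-H\rho$ is constant.*

*All these constants and productions can be computed in polynomial time.*

*Proof.* Property (a) holds because the residue of $\delta_{jT}=jD$ is the left endpoint of a cell.

For $t\in[-2T,3T]$ and any $k$, the truth of $0\le\rho-\delta_t+kC\le S_t$ is constant on a cell. For $\rho$ and $\rho'$ in one cell, adding $\rho'-\rho$ to all inventories is thus a bijection between the full paths of these two classes. It preserves levels and productions and changes only the holding costs. This gives (b).

By periodicity, $\iota(R^j\rho)$ is the least inventory at time $jT$ on a cheapest full path of class $\rho$ from $(j-1)T$ to $(j+1)T$. The same bijection therefore gives (c). Property (d) follows from (b) and (c), or from (a) in the blocked case.

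It suffices to do the computations for one class per cell. They are shortest path problems in an acyclic graph with $\mathcal O(T^2)$ states. □

In particular, $\varphi$ is piecewise affine, with $\mathcal O(T)$ pieces of slope $H\ge0$.

## 4. Optimizing along a rotation

In this section, $R(y)=(y+\alpha)\bmod C$ is any rotation of $[0,C)$. The function $\psi$ on $[0,C)$ is piecewise affine, and is given by $p$ intervals with rational coefficients on each.

Let $n\ge0$ be the least integer with $R^ny=y'$, called the *hitting time*, and put
$$\operatorname{dist}(y,y')=\sum_{i=0}^{n-1}\psi(R^iy).$$
If there is no such $n$, put $\operatorname{dist}(y,y')=+\infty$. The *weight* of an orbit is the sum of $\psi$ over its points. Given $r_0$ and $r_1$, let
$$A(y)=\operatorname{dist}(r_0,y),\qquad B(y)=\operatorname{dist}(y,r_1).$$
Replacing $(R,\psi,r_0,r_1)$ by $(R^{-1},\psi\circ R^{-1},r_1,r_0)$ exchanges $A$ and $B$ and adds at most one piece. We call this operation *time reversal*.

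### 4.1. Choosing where to stop

**Theorem 2.** *Given an interval $J\subseteq[0,C)$ and a rational $\gamma$, one can compute in polynomial time the minimum of $A(y)+\gamma y$ over $J$ and, if it is finite, a minimizer and its hitting time. The same holds for $B$. The weight of an orbit can also be computed in polynomial time.*

*Proof.* By time reversal it suffices to treat $A$.

*Normalization.* Take $\alpha\in[0,C)$, and let $q=\gcd(\alpha,C)$ and $Q=C/q$. Label the orbit point $(r_0+qy)\bmod C$ by $y\in[0,Q)$. In these labels $\psi$ has at most $p+1$ pieces, and the weight $\Sigma$ of the orbit is a sum of arithmetic progressions. We must minimize $A+G$, where $G$ is affine on at most two intervals and infinite elsewhere. The case $Q=1$ is trivial. Otherwise the rotation adds $a=\alpha/q$ modulo $Q$.

Put $b=Q-a$. Then $a$ and $b$ are positive and coprime, $A(0)=0$, and
$$A(y+a)-A(y)=f(y)\ \text{ on }[0,b),\qquad A(y+b)-A(y)=g(y)\ \text{ on }[0,a), \tag{4}$$
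where $f(y)=\psi(y)$ and $g(y)=\Sigma\,\mathbf 1_{y=0}-\psi(y+b)$.

We shrink the domain $[0,a+b)$ in rounds. Throughout, $A$ is only restricted, relations of the form (4) are maintained, and $G$ is modified so that $\min(A+G)$ is unchanged. Since (4) is symmetric in $a$ and $b$, assume $a\le b$, and write $b=ka+b'$ with $0\le b'<a$. One round reduces the domain to $[0,a+b')$. When $b'=0$ we have $a=1$, and the answer is $G(0)$.

*Updating the relations.* The function $f$ is restricted to $[0,b')$. For $y\in[0,a)$, the new second relation is
$$A(y+b')-A(y)=g(y)-\sum_{j=0}^{k-1}f(y+b'+ja).$$
The $k$ translates of $[0,a)$ in this sum tile $[b',b)$. Each breakpoint of $f$ in the discarded part thus creates at most one breakpoint of the new function. The total number of breakpoints does not increase, and remains $\mathcal O(p)$. On each new piece, the sum is computed from one arithmetic progression per piece of $f$.

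*Updating $G$.* We use $f$ as it was before this restriction, and treat its pieces inside $[b',b)$ from right to left. Suppose that the current domain is $[0,m+a)$ and that $f$ is affine on $[l,m)$, with $l<m$. Set
$$e=a\max\Big(1,\Big\lfloor\frac{m-l}{2a}\Big\rfloor\Big),\qquad w=\min(e,m-l),\qquad Y=[m+a-w,\,m+a).$$
Then $Y-e\subseteq[l,m+a-w)$. The upper bound follows from $w\le e$. The lower bound follows from $w\le m-l$ if $e=a$, and from $2e\le m-l$ otherwise.

For $y\in Y-e$, the points $y,y+a,\dots,y+e-a$ all lie in $[l,m)$. Hence
$$\theta(y)=A(y+e)-A(y)=\sum_{j=0}^{e/a-1}f(y+ja)$$
is a known affine function on $Y-e$. A *fold* sets
$$G(y)\leftarrow\min\big(G(y),\,G(y+e)+\theta(y)\big)\qquad\text{for }y\in Y-e,$$
deletes $Y$, and replaces $m$ by $m-w$. It preserves $\min(A+G)$. We fold until $m=l$.

While $m-l\ge2a$, each fold reduces $m-l$ by at least a quarter. After that, two folds suffice. Since $m-l\le ka$ initially, a piece takes $\mathcal O(1+\log k)$ folds. Euclid's algorithm has $\mathcal O(\log Q)$ rounds, and the product of its quotients is at most $Q$. The total number of folds is therefore $F=\mathcal O(p\log Q)$.

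*Size of $G$.* We store a partition of the domain into intervals, called blocks. On each block, $G$ is the minimum of a list of affine functions, and an empty list stands for $+\infty$. Lists are pruned so that the block is partitioned into non-empty intervals, one per function, on which that function attains the minimum. Splitting a block then increases the total size of the lists by at most one.

Suppose there are $n$ blocks before a fold. We first split at the left end of $Y$ and at both ends of $Y-e$. We then make at most $n+3$ further splits, so that the blocks of $Y$ and $Y-e$ correspond. Finally, we concatenate the corresponding lists, after shifting those of $Y$ and adding $\theta$ to them, and we prune.

Each block boundary inside $Y$ has only been moved into $Y-e$, so at most $n+3$ blocks remain. The total size of the lists has grown by at most $n+6$. Thus there are always $\mathcal O(F)$ blocks and $\mathcal O(F^2)$ affine functions.

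*Size of the numbers.* After clearing denominators, each round adds $\mathcal O(\log Q)$ bits to the coefficients of $f$ and $g$. Each function stored in $G$ is the sum of an initial function and at most $F$ functions $\theta$, with arguments shifted by less than $Q$. All numbers therefore have polynomial size.

By recording the total shift of each function, we recover a minimizer $y$. Its hitting time $n$ solves $n\alpha/q\equiv y\pmod Q$. □

### 4.2. Choosing where to jump

A fractional production moves the residue from one point to another. These two points cannot always be chosen independently, because their order matters. We show that a few thresholds are enough to separate them.

**Theorem 3.** *Suppose that $\psi$ is non-decreasing on each piece, and that the orbits of $r_0$ and $r_1$ have non-negative weight. Given an interval $J\subseteq[0,C)$ and a rational $\gamma$, one can minimize*
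$$A(y)+B(y')+\gamma(y'-y)$$
*over the pairs $y<y'$ of $J$ in polynomial time. The same holds over the pairs $y>y'$.*

*Proof.* By time reversal it suffices to treat $y<y'$. Mark the point $r_1$, both endpoints of $J$, and the left endpoints of the pieces of $\psi$, which include $0$. For a marked point $\mu$, let $\mu^-$ be the first of $R^{-1}\mu,R^{-2}\mu,\dots$ that lies in $J$, if there is one. It is computed by Theorem 2 with unit weights. Let $Z$ consist of the marked points in $J$ and all the points $\mu^-$, so that $|Z|=\mathcal O(p)$.

We claim that, if the minimum is finite, some optimal pair satisfies $y\le z\le y'$ for a point $z\in Z$. Choose an optimal pair for which the hitting time from $y'$ to $r_1$ is least. Let $K_i$ be the image of $[y,y']$ under $R^i$, and let $k$ be the least index such that $K_k$ contains a marked point $\mu$. This index exists because $y'$ reaches $r_1$. If $k=0$, the claim holds.

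For $i<k$, the set $K_i$ contains no marked point. It is therefore the ordinary interval $[R^iy,R^iy']$, it lies in one piece of $\psi$, and it is either contained in $J$ or disjoint from $J$. Moreover,
$$A(R^{i+1}y)\le A(R^iy)+\psi(R^iy),\qquad B(R^{i+1}y')=B(R^iy')-\psi(R^iy').$$
The first relation uses the non-negative orbit weight when $R^{i+1}y=r_0$. The second holds because $R^iy'\ne r_1$. Since $\psi(R^iy)\le\psi(R^iy')$, the sum $A(R^iy)+B(R^iy')$ does not increase from $i$ to $i+1$.

If $K_i\subseteq J$ for some $0<i<k$, then $(R^iy,R^iy')$ is an optimal pair with a smaller hitting time, which is impossible. Hence $R^{-j}\mu\notin J$ for $0<j<k$, whereas $R^{-k}\mu\in[y,y']$. So $\mu^-\in[y,y']$, and the claim follows.

For each $z\in Z$, it remains to minimize over the two sets $\{y\le z<y'\}$ and $\{y<z\le y'\}$. Each is a product of intervals and the objective is separable, so Theorem 2 applies. □

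## 5. Resolution of the periodic LS-CC-SUB

We return to the rotation $R(r)=(r-D)\bmod C$.

### 5.1. A graph of polynomial size

A state $(t,I)$ is an *anchor* if its class is congruent modulo $C$ to $\delta_{t'}$ or to $\delta_{t'}+S_{t'}$, for some $t'$ with $|t'-t|\le3T$. In particular, a state is an anchor whenever a full path of length at most $3T$ joins it to a regeneration time, in either direction. We identify states that differ by a time shift of $T$. There are then $\nu=\mathcal O(T^3)$ anchors. Set
$$\Lambda=1+\max_t\,(s_t+c_tC+h_tS_t),\qquad L=\nu(2C+1)T,\qquad\Omega=\Lambda L.$$

Fix a rational $\lambda$ with $0\le\lambda\le\Lambda$. The *reduced cost* of a path is its cost minus $\lambda$ times its length. We use Section 4 with $\psi=\varphi-\lambda T$.

The *run* from $r$ to $r'$ is the sequence of the standard cycles of $r,Rr,\dots,R^{n-1}r$, where $n<C$ is the hitting time. Its reduced cost is $\operatorname{dist}(r,r')$. A blocked residue counts as a fictitious cycle of cost $\varphi\ge\Omega$. A run without fictitious cycles is a path.

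A *link* from an anchor $u$ to an anchor $v$ has three parts.

- **A central period** $\tau\in[1,T]$, with any feasible production. It leads from a state $(\tau-1,I)$ of class $\rho$ to a state $(\tau,I')$ of class $\rho'$.
- **A left part**, which is empty or long. If it is empty, then $u=(\tau-1,I)$. If it is long, then $u=(0,\iota(r_0))$ for some $r_0$. The part then consists of the run from $r_0$ to $R^{-1}\rho$, followed by a cheapest full path from $(-T,\iota(R^{-1}\rho))$ to $(\tau-1,I)$.
- **A right part**, which is empty or long. If it is empty, then $v=(\tau,I')$. If it is long, then $v=(0,\iota(r_1))$ for some $r_1$. The part then consists of a cheapest full path from $(\tau,I')$ to $(2T,\iota(R^2\rho'))$, followed by the run from $R^2\rho'$ to $r_1$.

The runs and full paths in this definition are required to exist. When both parts are long, the central period must also be fractional. A link has length at most $(2C+1)T$.

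Let $\mathcal G_\lambda$ be the directed graph on the anchors, loops allowed, in which the arc $(u,v)$ has the least reduced cost of a link from $u$ to $v$ as its weight. The next two lemmas assume that
$$\text{the orbit of }r\text{ has non-negative weight whenever }(0,\iota(r))\text{ is an anchor.} \tag{5}$$

**Lemma 5.** *Under (5), the graph $\mathcal G_\lambda$ and a best link for each of its arcs can be computed in polynomial time.*

*Proof.* Fix $u$, $v$, $\tau$ and the types of the two parts. An empty part fixes the class and level on its side. Refine the cells so that such a class forms a singleton. If the left part is long, also make $r_0$, $R^{-1}r_0$ and $R^{-2}r_0$ singletons.

Now fix cells $J\ni\rho$ and $J'\ni\rho'$, and the levels $k$ and $k'$ of the two central states. There are polynomially many choices. The central production is
$$x_\tau=\rho'-\rho+(k'-k)C.$$

Suppose first that $J\ne J'$, or that $J=J'$ is a singleton. The sign of $\rho'-\rho$ is then fixed, and $|\rho'-\rho|<C$. Whether $x_\tau$ is infeasible, zero, fractional or equal to $C$ is therefore independent of $(\rho,\rho')$. By Lemma 4, the reduced cost is an affine function of $(\rho,\rho')$, plus $A(R^{-1}\rho)$ if the left part is long, plus $B(R^2\rho')$ if the right part is long. This expression is separable, and $R^{-1}$ and $R^2$ are translations on each cell. Theorem 2 applies.

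Suppose now that $J=J'$ is not a singleton. Both parts are then long, so the central period is fractional. Either $k'=k$ and $\rho<\rho'$, or $k'=k+1$ and $\rho>\rho'$. With $\eta=h_\tau+\dots+h_{2T}$, Lemma 4 gives the reduced cost
$$\text{const}+A(R^{-1}\rho)+(3H-\eta)\rho+c_\tau(\rho'-\rho)+\eta\rho'+B(R^2\rho').$$
None of $\rho$, $R\rho$ and $R^2\rho$ equals $r_0$. Hence, by Lemma 4(d),
$$A(R^2\rho)-A(R^{-1}\rho)=\psi(R^{-1}\rho)+\psi(\rho)+\psi(R\rho)=3H\rho+\text{const}.$$
Put $y=R^2\rho$ and $y'=R^2\rho'$. The reduced cost becomes
$$\text{const}+A(y)+B(y')+(\eta+c_\tau)(y'-y).$$
It must be minimized over the interval $R^2J$, subject to $y<y'$ or to $y>y'$. The pieces of $\psi$ have slope $H\ge0$ and (5) holds, so Theorem 3 applies. □

**Lemma 6.** *Under (5), a cyclic plan of mean cost below $\lambda$ exists if and only if $\mathcal G_\lambda$ has a negative circuit. Every simple negative circuit gives such a plan, which is integer and has length at most $L$.*

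*Proof.* The links of a simple circuit have total length at most $L$. If they included a fictitious cycle, their reduced cost would be at least $\Omega-\lambda L\ge0$. A simple negative circuit is therefore a cyclic plan of mean cost below $\lambda$.

Conversely, suppose that $\lambda^*<\lambda$ and take a canonical plan. We replace each of its subplans by a walk in $\mathcal G_\lambda$ with the same ends and no larger reduced cost. This yields a negative closed walk, and hence a negative circuit.

Consider a subplan from $t_1$ to $t_2$. Let $\tau$ be its fractional period, or let $\tau=t_2$ if it has none. Shift time by a multiple of $T$ so that $\tau\in[1,T]$. By Lemma 2, the paths before and after period $\tau$ are full.

If $t_1>-2T$, all states at times $[t_1,\tau-1]$ are anchors. We follow them by links of one period, and use an empty left part at $\tau$.

If $t_1\le-2T$, let $nT$ be the least multiple of $T$ with $nT\ge t_1+T$. Then $nT\le-T$. The states at times $[t_1,nT]$ are anchors, and we follow them by links of one period. Theorem 1 applies at every multiple of $T$ in $[nT,-T]$. With $r_0=I_{nT}\bmod C$, the inventories at these times are therefore $\iota(r_0),\iota(Rr_0),\dots,\iota(R^{-1}\rho)$, where $\rho$ is the class at time $\tau-1$.

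Each cycle between these times costs at least as much as the corresponding standard cycle. By (5), deleting complete turns around the orbit does not increase the reduced cost. Thus the long left part from $(0,\iota(r_0))$ has no larger reduced cost than the plan between times $nT$ and $\tau-1$.

The right side is symmetric. If $t_2<3T$, all states at times $[\tau,t_2]$ are anchors, and the right part is empty. Otherwise, Theorem 1 applies at every multiple of $T$ in $[2T,t_2-T]$. We use a long right part up to the last such multiple, and then links of one period. If period $\tau$ is not fractional, then $t_2=\tau$ and the right part is empty, so the link is admissible. □

### 5.2. The algorithm

**Algorithm 1** Search for a cyclic plan of mean cost below $\lambda$

*Input:* the cells, the standard cycles, the anchors, and a rational $\lambda$ with $0\le\lambda\le\Lambda$.

1. For each anchor of the form $(0,\iota(r))$, compute the weight of the orbit of $r$. If it is negative, **return** the standard cycles along that orbit.
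2. Build $\mathcal G_\lambda$ by Lemma 5.
3. If the Bellman–Ford algorithm finds a simple negative circuit, **return** its links. Otherwise **return** "none".

**Theorem 4.** *Consider the periodic LS-CC-SUB of Section 2.1, with a constant capacity, non-negative integer data, and arbitrary inventory upper bounds or none. In time polynomial in the binary size of the input, one can decide whether a cyclic plan exists and, if so, compute $\lambda^*$ and a description of an optimal cyclic plan. From this description, $x_t$ and $I_t$ can be computed in polynomial time for any $t$ written in binary.*

*Proof.* A negative orbit found in step 1 has length at most $CT\le L$, so it contains no fictitious cycle. It is thus an integer cyclic plan of mean cost below $\lambda$. If step 1 finds nothing, then (5) holds. By Lemmas 5 and 6, Algorithm 1 runs in polynomial time and returns a plan exactly when one of mean cost below $\lambda$ exists. That plan is integer and has length at most $L$.

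Every cyclic plan has mean cost below $\Lambda$, so one call with $\lambda=\Lambda$ decides feasibility. We then bisect between $0$ and $\Lambda$, maintaining a lower bound $\lambda_1\le\lambda^*$ and a plan of mean cost below $\lambda_2$.

By Lemma 1 and (3), $\lambda^*$ is a fraction with denominator at most $T(TC+1)$. The mean cost of the current plan has denominator at most $L$. The two are therefore equal as soon as
$$\lambda_2-\lambda_1<\frac1{LT(TC+1)},$$
which takes polynomially many calls.

The resulting plan consists of polynomially many explicit periods and polynomially many sequences of standard cycles. Each sequence is given by its first residue $r$ and its number of cycles. The cycle of index $j\ge0$ in it is the standard cycle of $(r-jD)\bmod C$, which is given by Lemma 4. □

The plan can also be started from a prescribed inventory.

**Corollary 1.** *Suppose that $0<D<TC$ and that an infinite path starts from the integer inventory $I^0$ at time $0$. Then one can describe, in polynomial time, an infinite path from $I^0$ with long-run mean cost $\lambda^*$. For every $n$, the cost of its first $n$ cycles exceeds the optimum over $n$ cycles by at most a constant that depends on the instance but not on $n$.*

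*Proof.* Arbitrarily long paths exist, so a cyclic plan exists. Let $I^*$ be the optimal plan of Theorem 4. Put
$$I_t=\max(I^*_t,\,I^0-\delta_t)\ \text{ if }I^0\ge I_0^*,\qquad I_t=\min(I^*_t,\,I^0+tC-\delta_t)\ \text{ otherwise}.$$
The corresponding productions lie between $0$ and $C$. Every path from $I^0$ lies between $I^0-\delta_t$ and $I^0+tC-\delta_t$, so the inventory bounds hold as well. Since $0<D<TC$, we have $I_t=I^*_t$ for all large $t$. The first $n$ cycles therefore cost at most $nT\lambda^*$ plus a constant. Lemma 1, applied with the original bounds, gives the matching lower bound. □

## 6. Limits of polynomial resolution

Both reductions use instances with no holding costs and a constant inventory bound $S$. Fix a price $\omega$. A cycle is assembled from the following instructions.

- $\mathrm{Add}(P)$ is one period with capacity $P$, no demand, $s_t=\omega P$ and $c_t=0$.
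- $\mathrm{Flex}(a)$ is one period with capacity $C$, no demand, $s_t=a$ and $c_t=\omega$.
- $\mathrm{Shift}(a)$ consists of periods with capacity $C$ and $s_t=c_t=0$. If $a\le0$, it is one period with demand $C-a$. If $a>0$, it has $\lceil a/C\rceil$ periods with demands in $[0,C]$ such that $\sum(C-d_t)=a$.
- $\mathrm{Test}[l,u]$, for $0\le l\le u\le S$, is the sequence $\mathrm{Shift}(-l)$, $\mathrm{Shift}(S-u+l)$, $\mathrm{Shift}(u-S)$.

The *waste* of a path is its total unused capacity in the Shift periods and in the Add periods with positive production. Without waste, $\mathrm{Add}(P)$ adds $0$ or $P$ to the inventory, and $\mathrm{Shift}(a)$ adds $a$. The instruction $\mathrm{Test}[l,u]$ then leaves the inventory unchanged, and is feasible exactly when the inventory lies in $[l,u]$.

Let $\kappa=\omega(D-n_0C)$, where $n_0$ is the number of Shift periods in a cycle. Valuing each produced unit at $\omega$ shows that a path over $N$ cycles costs
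$$N\kappa+\omega(I_{NT}-I_0)+\omega\cdot\text{waste}+\text{(setup costs paid in Flex periods)}. \tag{6}$$
By Section 2.1 we only need to consider integer paths, so a non-zero waste is at least $1$.

### 6.1. Finite horizons

**Theorem 5.** *Given one cycle of data and an integer $N$ in binary, it is NP-hard to compute the least cost of a path over $N$ cycles with $I_0=0$. This holds with a constant capacity $C$, no holding costs, and $S_t=2C$ for all $t$.*

*Proof.* We reduce from the following question. Given positive integers $a_1,\dots,a_m$ with $\max a_i\le2\min a_i$, is $N$ a non-negative integer combination of them?

This question is NP-hard by a standard padding of Subset Sum. Given positive integers $b_1,\dots,b_n$ and a target $\beta$, take $E>2n(\beta+\sum b_i)$. Use the $2n$ numbers $E^{n+1}+E^i$ and $E^{n+1}+E^i+b_i$, with $N=nE^{n+1}+\sum_{i=1}^nE^i+\beta$. By size, a representation of $N$ has exactly $n$ terms, so it has no carries in base $E$. It therefore takes one number from each pair and solves the Subset Sum instance. The converse is clear.

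Let $C=1+\max a_i$, $S=2C$ and $\omega=N+1$, and write Test for $\mathrm{Test}[0,C-1]$. For $i=1,\dots,m$, the cycle contains the block
$$\mathrm{Add}(C),\ \mathrm{Shift}(-a_i-1),\ \mathrm{Test},\ \mathrm{Flex}(a_i),\ \mathrm{Test},\ \mathrm{Add}(C),\ \mathrm{Shift}(a_i+1-C),\ \mathrm{Test}.$$
The cycle ends with $\mathrm{Shift}(-1)$.

Suppose that block $i$ is entered with inventory $y\in[0,C)$ and has no waste. The inventory before Flex is $(y-a_i-1)\bmod C$. If Flex produces $x$, the block ends with inventory $(y+x)\bmod C$. The choice $x=0$ is always feasible and leaves $y$ unchanged.

If $y\le a_i$, the feasible choices are $0\le x\le a_i-y$. If $y>a_i$, the block raises the inventory by at most $C-1-y<a_i$. In all cases, the rise in inventory is at most the Flex setup cost paid.

We claim that the optimum is at most $N\kappa+N$ exactly when $N$ is representable. By (6), a path within this budget has no waste, ends with inventory $0$, and pays at most $N$ in Flex setups. Its blocks raise the inventory by $N$ in total, so it pays exactly $N$. This is a representation of $N$.

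Conversely, take the terms $a_i$ of a representation in turn. Whenever a cycle starts with inventory $0$, produce the next term $a_i$ in the Flex period of block $i$. This quantity lasts exactly $a_i$ cycles, and the total cost is $N\kappa+N$. □

### 6.2. Three capacities

Over an explicit horizon, the problem remains polynomial for any fixed number of distinct capacities. Indeed, at a vertex, each inventory differs from a bound or from the initial inventory by a cumulative demand and a sum of full batches. This leaves polynomially many states. The periodic problem behaves differently.

We use the following theorem of Fearnley and Jurdziński (2015). A *bounded one-counter automaton* has finitely many locations and a counter confined to $[0,b]$. Each transition checks that the counter lies in an interval and adds an integer to it. When numbers are written in binary, it is PSPACE-complete to decide whether a given pair of a location and a counter value is reachable from the initial pair. We also follow their idea of packing several counters into the digits of one number.

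**Theorem 6.** *For periodic lot-sizing with time-varying capacities and finite inventory bounds, it is PSPACE-complete to decide whether some cyclic plan has mean cost below a given rational. This holds with three distinct capacities, no holding costs, and a constant inventory bound equal to twice the largest capacity.*

*Proof.* By Lemma 1, a plan can be guessed period by period, while storing only its first and current inventories, its length and its cost. The problem thus lies in NPSPACE, which equals PSPACE.

*The source problem.* Encode location $j\ge0$ and counter value $c$ by $j(b+1)+c+1$. Reachability then takes the following form. We are given an integer $W$, distinct values $v^{\rm s},v^{\rm t}\in[1,W-2]$, and rules $i=1,\dots,m$. Rule $i$ replaces a value $v\in[l_i,u_i]$ by $v+a_i$, where $a_i\ne0$ and both values lie in $[1,W-2]$. The question is whether $v^{\rm t}$ is reachable from $v^{\rm s}$.

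Add a rule $0$ that applies only to $v^{\rm t}$ and replaces it by $v^{\rm s}$. For $i\in[0,m]$, let
$$k_i=1+iW,\qquad k'_i=k_i+|a_i|,\qquad\sigma_i=\operatorname{sign}(a_i).$$
Put $K=(m+1)W$ and $M=KW$. The intervals $[k_i,k_i']$ are disjoint and lie in $[1,K-2]$. We use the capacities $C=2M$, $2M+1$ and $5M$, with $S=10M$ and $\omega=2$.

*Gadgets.* Each gadget begins with $\mathrm{Test}[0,2M-1]$. We describe its behaviour without waste on an entering inventory $I$. In each case, the last test also requires the result to lie in $[0,2M)$.

The gadget $\mathrm{Split}(\theta,\theta',e)$ is defined for $0\le\theta\le\theta'<2M$ and $e\in\{-1,0,1\}$. Choose $P,P'\in\{2M,2M+1\}$ with $P-P'=e$, and use
$$\mathrm{Add}(P),\ \mathrm{Test}[\theta',P+\theta-1],\ \mathrm{Add}(P'),\ \mathrm{Test}[P',P'+2M-1],\ \mathrm{Shift}(-P').$$
The first displayed test allows $I+P$ only if $I<\theta$, and allows $I$ only if $I\ge\theta'$. The second forces exactly one of the two batches. So the gadget adds $e$ if $I<\theta$, does nothing if $I\ge\theta'$, and is infeasible otherwise.

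The gadget $\mathrm{Up}[l,u]$, for $[l,u]\subseteq[0,M)$, is
$$\mathrm{Add}(2M),\ \mathrm{Test}[l,4M-1],\ \mathrm{Add}(5M),\ \mathrm{Test}[2M,5M+u],$$
$$\mathrm{Add}(2M),\ \mathrm{Test}[4M,6M-1],\ \mathrm{Shift}(-4M).$$
After the second displayed test, the inventory is $I+2M$, or it is $I+5M$ with $I\in[l,u]$. The last batch is forced in the first case and forbidden in the second. So the gadget may always do nothing, and may add $M$ if $I\in[l,u]$. It adds $M$ exactly when the batch $5M$ is produced.

The gadget $\mathrm{Down}[l,u]$, for $[l,u]\subseteq[M,2M)$, is
$$\mathrm{Add}(2M),\ \mathrm{Test}[0,2M+u],\ \mathrm{Add}(5M),\ \mathrm{Test}[2M+l,7M-1],$$
$$\mathrm{Add}(2M),\ \mathrm{Test}[5M,7M-1],\ \mathrm{Shift}(-5M).$$
After the second displayed test, the inventory is $I+5M$, or it is $I+2M$ with $I\in[l,u]$. The last batch is forbidden in the first case and forced in the second. So the gadget may always do nothing, and may subtract $M$ if $I\in[l,u]$.

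Finally, $\mathrm{Lower}(k)$ is $\mathrm{Down}[\theta,\theta+W-1]$ followed by $\mathrm{Split}(\theta,\theta+W,0)$, where $\theta=M+kW$. It must subtract $M$ if $I\in[\theta,\theta+W)$, and it does nothing otherwise.

*The cycle.* Let $\theta_i=M+k_iW$ and $\theta'_i=M+k'_iW$. For $i=0,\dots,m$, the cycle contains the block
$$\mathrm{Up}[k_iW+l_i,\,k_iW+u_i],\quad\mathrm{Split}(\theta_i',\theta_i',\sigma_i),\quad\mathrm{Split}(\theta_i,\theta_i,-\sigma_i),\quad\mathrm{Lower}(k_i').$$
The cycle ends with $\mathrm{Shift}(W)$ and $\mathrm{Lower}(0)$.

Read the inventory as $\epsilon M+kW+v$, with a flag $\epsilon\in\{0,1\}$, a clock $k\in[0,K)$ and a value $v\in[1,W-2]$. Consider a path without waste that starts between two gadgets, from such an inventory with $\epsilon=0$.

The end of each cycle advances the clock by one modulo $K$. Block $i$ may raise the flag only when $k=k_i$ and $v\in[l_i,u_i]$. Its two Split gadgets add $\sigma_i$ in total when $\epsilon=1$ and $k_i\le k<k'_i$, and add $0$ otherwise. They cause no carry, because $v\pm1\in[0,W)$. The flag is lowered when $k=k'_i$, after exactly $a_i$ has been added to $v$. No other block has any effect in the meantime, and the flag is down whenever the clock wraps around.

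Such a path therefore applies a sequence of valid rules to $v$. Conversely, every such sequence can be realized without waste, using one turn of the clock per rule.

*The costs.* Reduce by $1$ the setup cost of $\mathrm{Add}(5M)$ in the Up gadget of rule $0$. Call an execution of that gadget *rewarded* if this setup is used. By (6), a cyclic plan with $N$ cycles and $n$ rewarded executions costs
$$N\kappa+2\cdot\text{waste}-n.$$

If $v^{\rm t}$ is reachable, apply rule $0$, then a sequence of rules leading back to $v^{\rm t}$, and then wait until the clock returns to $k_0$. This is a cyclic plan with no waste and $n=1$. Its mean cost is below $\kappa/T$.

Suppose now that $v^{\rm t}$ is not reachable, and take any integer cyclic plan. Consider a stretch from the start of one rewarded execution to the end of the next. If it had no waste, both executions would be entered with inventory $k_0W+v^{\rm t}$. The stretch would then lead from $v^{\rm s}$ to $v^{\rm t}$ by rules $1,\dots,m$, which is impossible.

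Every such stretch therefore has waste at least $1$. Each period belongs to at most two stretches, so $2\cdot\text{waste}\ge n$. The mean cost is thus at least $\kappa/T$. □

## References

Agol, I., Hass, J., and Thurston, W. (2006). The computational complexity of knot genus and spanning area. *Transactions of the American Mathematical Society*, 358:3821–3850.

Akbalik, A., Penz, B., and Rapine, C. (2015). Capacitated lot sizing problems with inventory bounds. *Annals of Operations Research*, 229:1–18.

Fearnley, J. and Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36. arXiv:1302.3109.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Gabay, M., Grigoriev, A., Kreuzen, V. J. C., and Oosterwijk, T. (2015). High multiplicity scheduling with switching costs for few products. arXiv:1504.00201.

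Graves, S. C. and Orlin, J. B. (1980). The infinite-horizon dynamic lot-size problem with cyclic demand and costs. Working Paper OR 101-80, MIT Operations Research Center.

Graves, S. C. and Orlin, J. B. (1985). A minimum concave-cost dynamic network flow problem with an application to lot-sizing. *Networks*, 15:59–71.

Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science*, 20:313–318.

Marmi, S., Moussa, P., and Yoccoz, J.-C. (2005). The cohomological equation for Roth-type interval exchange maps. *Journal of the American Mathematical Society*, 18:823–872.

Orlin, J. B. (1981). The complexity of dynamic languages and dynamic optimization problems. In *Proceedings of the 13th ACM Symposium on Theory of Computing*, 218–227.

Orlin, J. B. (1984). Minimum convex cost dynamic network flows. *Mathematics of Operations Research*, 9:190–207.

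Spitzer, V. (preprint). An $\mathcal O(T^3)$ algorithm for the lot-sizing problem with constant capacities and large inventory bounds.

van Hoesel, C. P. M. and Wagelmans, A. P. M. (1996). An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42:142–150.

Wolsey, L. A. (2006). Lot-sizing with production and delivery time windows. *Mathematical Programming*, 107:471–489.
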